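\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Flipping Signs: A Short Proof of the\\ Landscape Theorem for Randomly Initialized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the objective $f(x)=\frac12\|AG(x)-Ay\|^2$, where $G$ is a ReLU network with Gaussian weights and biases, $y$ is a fixed target, and $A$ is the identity or a Gaussian matrix. The main theorem of Song, Fan and Lafferty states that $-x$ is a descent direction at every $x$ outside a ball of radius $O(\eps(1+\|y\|))$. We give a short proof that uses no uniform concentration estimate for a nonlinear layer. Flipping the signs of neurons reduces a statement about all linear pieces of $G$ to a statement about one linear network with independent random masks, for which the usual sample covariance bound suffices. The proof allows narrower layers and gives a smaller failure probability. For $A=I$ it yields the theorem as stated. For Gaussian $A$ we show that the stated theorem is false at every depth, because the number of measurements must grow like $\eps^{-2}$ rather than $\eps^{-1}\log\eps^{-1}$, and we prove it with this correction.
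\end{abstract}

\section{Introduction}

A generative network $G:\R^k\to\R^n$ is commonly fitted to an observation $y$ by minimizing
\[
f(x)=\tfrac12\|AG(x)-Ay\|^2
\]
over the input $x$. The surfing algorithm of \citet{SFL} does this by following the minimizer while the network is trained. Their main theorem concerns the starting point of that procedure: when the weights are random, $f$ decreases toward the origin everywhere outside a small ball.

The function $f$ is piecewise quadratic, with one piece for each pattern of active neurons that some input produces. If the pattern were drawn independently of the weights, the network would be a product of independent random matrices, and the quadratic would be easy to estimate. The difficulty is that the weights determine which patterns occur.

This paper removes that dependence by symmetry. Hold a pattern fixed, and negate the bias and the incoming and outgoing weights of some of the neurons. This changes neither the distribution of the network nor the quadratic attached to the pattern. It does change whether the pattern occurs, and the flips for which it occurs correspond to the cells of a single hyperplane arrangement in $\R^k$. We may therefore treat the pattern as independent of the weights, at the cost of multiplying failure probabilities by the number of cells.

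The resulting proof, given in Section~\ref{sec:proof}, consists of this observation, the sample covariance bound, and a recursion for a Gram matrix. It recovers the theorem of \citet{SFL} apart from one power of $\eps$ in the number of Gaussian measurements. Section~\ref{sec:comment} shows by a counterexample that this change is unavoidable.

\section{Background and Previous Results}\label{sec:background}

Write $[d]=\{1,\ldots,d\}$, let $\sigma(t)=\max(t,0)$ act entrywise, and let
\[
G(x)=V\sigma(W_d\cdots\sigma(W_1x+b_1)\cdots+b_d).
\]
Throughout, $W_i\in\R^{n_i\times n_{i-1}}$ and $b_i\in\R^{n_i}$ have $\N(0,1/n_i)$ entries, with $n_0=k$, and $V\in\R^{n\times n_d}$ has $\N(0,1/n)$ entries. Either $A=I$ and $m=n$, or $A\in\R^{m\times n}$ has $\N(0,1/m)$ entries. All entries are independent, and $y\in\R^n$ is deterministic. Norms are Euclidean or operator norms. The one-sided directional derivative is $D_uf(x)=\lim_{t\downarrow0}(f(x+tu)-f(x))/t$.

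Theorem 3.1 of \citet{SFL} concerns expansive networks, with hidden widths $n_i\ge2$ satisfying
\begin{equation}\label{eq:expansive}
n\ge n_d,\qquad n_i>C(\eps^{-2}\log\eps^{-1})\,n_{i-1}\log n_i\quad(i\in[d]).
\end{equation}
For Gaussian $A$ it also assumes
\begin{equation}\label{eq:oldm}
m\ge Ck(\eps^{-1}\log\eps^{-1})\log(n_1\cdots n_d).
\end{equation}
It asserts that for $0<\eps<\eps_0$, outside an event of probability at most
\begin{equation}\label{eq:oldp}
C\Big(e^{-c\eps m}+n_de^{-c\eps^4n_{d-1}}+\sum_{i=1}^{d-1}n_ie^{-c\eps^2n_{i-1}}\Big),
\end{equation}
the following holds with $\rho=\eps$:
\begin{equation}\label{eq:descent}
D_{-x/\|x\|}f(x)<0\qquad\text{whenever }\|x\|>C'\rho\,(1+\|y\|).
\end{equation}
The constants $C,C',c,\eps_0>0$ depend only on $d$.

The original proof rests on the Weight Distribution Condition (WDC) of \citet{HV}. This is a uniform approximation to the discontinuous matrix function
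\[
(v,v')\mapsto W^\top\diag(Wv>0)\diag(Wv'>0)W,
\]
proved by smoothing the indicators and then using a net. \citet{SFL} combine it with a layer-by-layer count of subspaces and a restricted isometry bound to estimate the three terms of $\nabla f$. The term containing $y$ needs another net argument and a second use of the WDC, at accuracy $\eps^2$.

Later work on recovering a planted signal has sharpened these tools. \citet{DRZ} prove the WDC under constant expansion, by a concentration theorem for pseudo-Lipschitz functions. \citet{JLPY} allow contractive layers in an algorithm built on the identity $\E\,W^\top\sigma(Wv)=v/2$. \citet{Cocola} restricts the WDC to the range of the preceding layers. The insight that widths need only be compared with $k$ is due to these last two papers. All of these arguments control a nonlinear layer uniformly over its inputs, which is the step we eliminate.

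Our argument has two sources. \citet[Proposition 2]{HN} use sign flips to show that, at one fixed input, the Jacobian of a random ReLU network is distributed up to signs as a product of matrices with independent Bernoulli masks; see also \citet{DFGSV}. Averaging over sign flips and counting cells of an arrangement is the classical method of \citet{Wendel}. Lemma~\ref{lem:flip} combines these ideas so as to treat all inputs of a deep network at once. We have not seen it in this form elsewhere.

\section{Theoretical Results}\label{sec:results}

Set
\[
N_i=1+n_1+\cdots+n_i,\qquad \nu=\min(n_1,\ldots,n_d,n,m).
\]
We estimate the derivative of $f$ at every point and in every direction, without assuming that the widths increase.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0\ge2$ and $c_0>0$ with the following property. Suppose $0<\eps\le1/4$ and
\begin{equation}\label{eq:widths}
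n_i\ge C_0\eps^{-2}k\log N_i\quad(i\in[d]),\qquad
\min(m,n)\ge C_0\eps^{-2}k\log N_d.
\end{equation}
Then with probability at least $1-(d+1)e^{-c_0\eps^2\nu}$, all $x\in\R^k$ and all unit vectors $u\in\R^k$ satisfy
\[
\big|D_uf(x)-2^{-d}u^\top x\big|\le18\eps\,(1+\|x\|+\|y\|).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. Taking $u$ to point toward the origin gives the landscape theorem.

\begin{corollary}\label{cor:SFL}
There are constants $C,C',c,\eps_0>0$, depending only on $d$, such that the following holds. Let $0<\eps<\eps_0$, and let the widths $n_i\ge2$ satisfy \eqref{eq:expansive}. Then \eqref{eq:descent} holds outside an event of probability at most \eqref{eq:oldp}, where
\begin{enumerate}
\item[(a)] $\rho=\eps$ if $A=I$;
\item[(b)] $\rho=\eps$ if $A$ is Gaussian and $m\ge Ck\eps^{-2}\log(n_1\cdots n_d)$;
\item[(c)] $\rho=\sqrt\eps$ if $A$ is Gaussian and $m$ satisfies \eqref{eq:oldm}.
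\end{enumerate}
\end{corollary}

\begin{proof}
Take $C=(d+1)C_0$, $c=c_0$, $C'=36\cdot2^d$ and $\eps_0=(C')^{-2}$. By \eqref{eq:expansive} the widths increase, so $N_i\le(d+1)n_i\le n_i^{d+1}$. In each case \eqref{eq:widths} therefore holds with $\rho$ in place of $\eps$. Since $18\rho\le2^{-d-1}$, Theorem~\ref{thm:main} gives
\[
D_{-x/\|x\|}f(x)\le-2^{-d-1}\|x\|+18\rho\,(1+\|y\|),
\]
which implies \eqref{eq:descent}. Also $\rho^2\nu\ge k$, so the failure probability is at most $(d+1)e^{-ck}$. This is at most the term of \eqref{eq:oldp} that has $n_0=k$ in its exponent.
\end{proof}

Part (a) is the original statement for $A=I$. For Gaussian $A$, the original statement pairs the hypothesis of (c) with the conclusion of (b). We show in Section~\ref{sec:comment} that this pairing is false, and that the powers of $\eps$ in (b) and (c) are both optimal.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

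A \emph{pattern of depth $\ell$}, for $\ell\in[d]$, is an element $s=(s_1,\ldots,s_\ell)$ of $\cS_\ell=\prod_{i\le\ell}\{\pm1\}^{n_i}$. Replacing the $i$th ReLU by the $0$--$1$ mask $\Delta_i=\diag(s_i>0)$ makes the network linear in $\bar x=(x,1)$. With $\e$ the last basis vector of $\R^{k+1}$, its matrices are
\[
H_0=(I_k\;\;0),\qquad Z_i=W_iH_{i-1}+b_i\e^\top,\qquad H_i=\Delta_iZ_i.
\]
These are defined for every $s$, and we suppress their dependence on $s$. Call $s$ \emph{live} if the open convex set
\[
P_s=\{x\in\R^k:\sign(Z_i\bar x)=s_i\text{ for all }i\le\ell\}
\]
is nonempty, where $\sign(0)=0$. Truncations of a live pattern are live. For $x\in P_s$, induction on $i$ shows that $H_i\bar x$ is the output of the $i$th layer of $G$.

For $\xi\in\cS_\ell$, put $\Xi_i=\diag(\xi_i)$ if $i\in[\ell]$ and $\Xi_i=I$ otherwise. The \emph{flip by $\xi$} is the substitution
\[
W_i\mapsto\Xi_iW_i\Xi_{i-1},\qquad b_i\mapsto\Xi_ib_i,\qquad V\mapsto V\Xi_d,\qquad A\mapsto A.
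\]
It preserves the joint law of the parameters. Since diagonal matrices commute and $\Xi_i^2=I$, its effect for a \emph{fixed} pattern $s$ is
\begin{equation}\label{eq:flip}
Z_i\mapsto\Xi_iZ_i,\qquad H_i\mapsto\Xi_iH_i.
\end{equation}
In particular, $H_i^\top H_i$ and $VH_d$ are invariant under flips.

\begin{lemma}\label{lem:flip}
For each $s\in\cS_\ell$, let $B_s$ be an event invariant under the flips by all $\xi\in\cS_\ell$. Then
\[
\Prob(B_s\text{ occurs for some live }s\in\cS_\ell)\le N_\ell^{\,k}\cdot\frac1{|\cS_\ell|}\sum_{s\in\cS_\ell}\Prob(B_s).
\]
\end{lemma}

\begin{proof}
Fix $s$ and the parameters. By \eqref{eq:flip}, $s$ is live after the flip by $\xi$ exactly when some $x$ satisfies $\sign(Z_i\bar x)=\Xi_is_i$ for all $i\le\ell$. The coordinates of $Z_1\bar x,\ldots,Z_\ell\bar x$ are $N_\ell-1$ affine functions of $x$, and they do not depend on $\xi$. Any $p$ hyperplanes cut $\R^k$ into at most $\sum_{j\le k}\binom pj\le(p+1)^k$ open cells \citep[Section 6.1]{Matousek}. Hence at most $N_\ell^{\,k}$ flips make $s$ live. As flips preserve both the law and $B_s$,
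\[
\Prob(B_s,\ s\text{ live})
=\E\bigg[\mathbf 1_{B_s}\,\frac{\#\{\xi:s\text{ is live after the flip by }\xi\}}{|\cS_\ell|}\bigg]
\le\frac{N_\ell^{\,k}}{|\cS_\ell|}\,\Prob(B_s).
\]
Now sum over $s$.
\end{proof}

The average in Lemma~\ref{lem:flip} is the probability of $B_s$ when $s$ is uniform and independent of the parameters. We bound it with the standard covariance estimate, whose proof we include. We use Bernstein's inequality in the following form \citep[Corollary 5.17]{Vershynin}. If $0\le Y\le g^2$ with $g\sim\N(0,1)$, and $0<t\le1$, then the average of $p$ independent copies of $Y$ is within $t$ of $\E Y$ with probability at least $1-2e^{-c't^2p}$, for an absolute constant $c'>0$.

\begin{lemma}\label{lem:cov}
Fix $X\in\R^{q\times r}$, a unit vector $w\in\R^p$, and $0<\eps\le1$. Let $\Gamma\in\R^{p\times q}$ have i.i.d.\ $\N(0,1/p)$ entries, and let $\Delta$ be an independent diagonal matrix with i.i.d.\ Bernoulli$(\kappa)$ diagonal entries. For an absolute constant $c_1>0$, each of the bounds
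\[
\|(\Delta\Gamma X)^\top\Delta\Gamma X-\kappa X^\top X\|\le\eps\|X\|^2,\qquad
\|w^\top\Gamma X\|\le\eps\|X\|
\]
fails with probability at most $2\cdot9^re^{-c_1\eps^2p}$.
\end{lemma}

\begin{proof}
We may assume $\|X\|=1$. For a fixed unit vector $v$, the quantity $\|\Delta\Gamma Xv\|^2$ is an average of the above kind with mean $\kappa\|Xv\|^2$, and $w^\top\Gamma Xv$ is centered normal with variance at most $1/p$. Each is within $\eps/2$ of its mean with probability at least $1-2e^{-c_1\eps^2p}$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^r$ points. The norm of a symmetric matrix or of a vector is at most twice the largest absolute value of its quadratic or linear form on this net \citep[Lemmas 5.2--5.4]{Vershynin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $y=\|y\|w$ with $\|w\|=1$. For $s\in\cS_d$, set
\[
Q_i=H_i^\top H_i,\qquad M=(VH_d\;\;w),\qquad K=(AM)^\top AM.
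\]
On $P_s$, and by continuity on its closure,
\begin{equation}\label{eq:quadratic}
f(x)=\tfrac12z^\top Kz,\qquad z=(x,\,1,\,-\|y\|)\in\R^{k+2}.
\end{equation}
We show that $K$ is close to the same diagonal matrix for every live $s$.

\smallskip
\emph{Step 1: the good event.} Consider the flip-invariant inequalities
\begin{gather}
\|Q_i-\tfrac12(Q_{i-1}+\e\e^\top)\|\le\eps\|Q_{i-1}+\e\e^\top\|,\label{eq:hidden}\\[3pt]
\begin{gathered}
\|(VH_d)^\top VH_d-Q_d\|\le\eps\|Q_d\|,\qquad
\|w^\top VH_d\|\le\eps\|Q_d\|^{1/2},\\
\|K-M^\top M\|\le\eps\|M^\top M\|.
\end{gathered}\label{eq:output}
\end{gather}
When $s$ is uniform and independent of the parameters, each is an instance of Lemma~\ref{lem:cov}, conditionally on $X$. For \eqref{eq:hidden}, take
\[
\Gamma=(W_i\;\;b_i),\qquad X=\begin{pmatrix}H_{i-1}\\ \e^\top\end{pmatrix},\qquad\Delta=\Delta_i,\qquad\kappa=\tfrac12.
\]
For \eqref{eq:output}, take $\kappa=1$ and $(\Gamma,X)=(V,H_d)$ or $(A,M)$. The last inequality is trivial if $A=I$.

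Apply Lemma~\ref{lem:flip} at depth $i$ to the failure of \eqref{eq:hidden}, and at depth $d$ to the failure of \eqref{eq:output}. The probabilities of failure for some live pattern are at most
\[
2\cdot9^{k+1}N_i^{\,k}e^{-c_1\eps^2n_i}
\qquad\text{and}\qquad
6\cdot9^{k+2}N_d^{\,k}e^{-c_1\eps^2\min(m,n)}.
\]
Since $N_i\ge2$, condition \eqref{eq:widths} with $C_0$ large makes each of these at most $e^{-c_0\eps^2\nu}$, where $c_0=c_1/2$. So with the stated probability, all the inequalities hold for every live $s\in\cS_d$.

\smallskip
\emph{Step 2: the recursion.} Fix such an $s$. The matrices $\Lambda_i=\diag(2^{-i}I_k,\,1-2^{-i})$ satisfy $\Lambda_0=Q_0$ and $\Lambda_i=\frac12(\Lambda_{i-1}+\e\e^\top)$. If $\|Q_{i-1}-\Lambda_{i-1}\|\le8\eps$, then $\|Q_{i-1}\|\le3$, and \eqref{eq:hidden} gives $\|Q_i-\Lambda_i\|\le4\eps+4\eps$. By induction, $\|Q_d-\Lambda_d\|\le8\eps$ and $\|Q_d\|\le3$.

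Put $\Lambda=\diag(\Lambda_d,1)$. The first two bounds in \eqref{eq:output} give $\|M^\top M-\Lambda\|\le(8+3+2)\eps$. Hence $\|M^\top M\|\le5$, and the third gives
\begin{equation}\label{eq:K}
\|K-\Lambda\|\le18\eps.
\end{equation}

\emph{Step 3: the derivative.} Consider the finitely many affine functions $x\mapsto(Z_i\bar x)_j$, over all $s,i,j$. Almost surely none is identically zero, because its constant term is $(b_i)_j$ plus a quantity independent of $(b_i)_j$. Any $x$ outside their zero sets lies in some $P_s$ with $s\in\cS_d$, as one sees by reading off $s_1,s_2,\ldots$ in turn. Such $x$ are dense, so the closures of the nonempty sets $P_s$ cover $\R^k$.

Given $x$ and $u$, one of these finitely many closed convex sets contains $x+t_ju$ along a sequence $t_j\downarrow0$. It therefore contains the segment from $x$ to $x+t_1u$. Differentiating \eqref{eq:quadratic} along this segment gives $D_uf(x)=(u,0,0)^\top Kz$. Since $(u,0,0)^\top\Lambda z=2^{-d}u^\top x$ and $\|z\|\le1+\|x\|+\|y\|$, the theorem follows from \eqref{eq:K}.
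\end{proof}

\section{Comment on the Number of Measurements}\label{sec:comment}

Condition \eqref{eq:oldm} comes from Lemma 5.3 of \citet{SFL}, a restricted isometry bound whose failure probability has exponent of order $\eps m$. The correct order is $\eps^2m$, as the law $\chi^2_m/m$ of $\|Av\|^2$ for a single unit vector $v$ shows. The next result shows that this affects the theorem itself. It is not used in the proofs above.

\begin{proposition}\label{prop:lower}
For each $d\ge1$ there is $c_d>0$ with the following property. Let $A$ be Gaussian, and let the dimensions vary so that $k\to\infty$ and $\nu/k\to\infty$. There are deterministic targets $y$ such that, with probability tending to one, some $x$ satisfies
\[
\|x\|>c_d\sqrt{k/m}\,(1+\|y\|)\qquad\text{and}\qquad D_{-x/\|x\|}f(x)>0.
\]
\end{proposition}

To apply this, fix $1<a<2$ and let $\eps\to0$ with
\[
k=\lceil\eps^{-5}\rceil,\qquad n_i=\lceil\eps^{-3}\rceil^ik,\qquad n=n_d,\qquad m=\lceil k\eps^{-a}\rceil.
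\]
Whatever the constants, \eqref{eq:expansive} and \eqref{eq:oldm} eventually hold, and \eqref{eq:oldp} tends to zero. But $\sqrt{k/m}\sim\eps^{a/2}$, so \eqref{eq:descent} fails with probability tending to one for any $\rho=o(\eps^{a/2})$, and in particular for $\rho=\eps$. Taking $a$ near $2$ shows that the power of $\eps$ in the hypothesis of Corollary~\ref{cor:SFL}(b) is optimal. Taking $a$ near $1$ shows the same for the radius in (c).

The proof uses Sudakov's minoration and the Gaussian Poincar\'e inequality \citep[Chapters 13 and 3]{BLM}. For a standard Gaussian vector $\gamma$ and a finite set $T$ with mutual distances at least $\delta$, they give
\begin{equation}\label{eq:sudakov}
\E\max_{v\in T}v^\top\gamma\ge c\,\delta\sqrt{\log|T|},\qquad
\Var\Big(\max_{v\in T}v^\top\gamma\Big)\le\max_{v\in T}\|v\|^2.
\end{equation}
Here and below, $c>0$ denotes an absolute constant.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
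Let $h(u)=\sigma(W_d\cdots\sigma(W_1u))$ be the last hidden layer with the biases removed. Let $U$ be a maximal subset of $\{\pm k^{-1/2}\}^k$ with mutual distances at least $1$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Thus $e^{k/8}\le|U|\le2^k$.

We first show that $h$ keeps $U$ separated. Fix $v\ne v'$, and let $\Gamma$ have $p$ rows and i.i.d.\ $\N(0,1/p)$ entries. Then $\|\sigma(\Gamma v)-\sigma(\Gamma v')\|^2$ is the average of $p$ independent copies of
\[
Y=(\sigma(\alpha)-\sigma(\alpha'))^2\le(\alpha-\alpha')^2,\qquad \alpha=\gamma^\top v,\quad\alpha'=\gamma^\top v'.
\]
The two brackets in $\alpha-\alpha'=[\sigma(\alpha)-\sigma(\alpha')]-[\sigma(-\alpha)-\sigma(-\alpha')]$ have the same law, so $\frac14\le\E Y/\|v-v'\|^2\le1$. By Bernstein's inequality, the layer multiplies the distance between $v$ and $v'$ by a factor in $[\frac13,2]$, with probability at least $1-2e^{-cp}$. The same holds without $\sigma$. Apply this to $W_1,\ldots,W_d,V,A$ in turn, conditionally on the earlier matrices, for the images of all pairs in $U\cup\{0\}$. Since $\nu/k\to\infty$, with probability tending to one all distinct $u,u'\in U$ satisfy
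\begin{equation}\label{eq:separated}
\|h(u)-h(u')\|\ge3^{-d},\qquad\|h(u)\|\le2^d,\qquad\|AVh(u)\|\le2^{d+2}.
\end{equation}

Next let $w$ be the first basis vector of $\R^n$, and put $g=V^\top A^\top Aw$. Given $A$ and the $W_i$, we have $g\sim\N(0,\tau^2I)$ with $\tau^2=\|A^\top Aw\|^2/n$. Given $Aw$, the last $n-1$ coordinates of $A^\top Aw$ are i.i.d.\ $\N(0,\|Aw\|^2/m)$. By the law of large numbers, $\tau^2\ge1/(2m)$ with probability tending to one. The first two bounds in \eqref{eq:separated} involve only the $W_i$, so we may apply \eqref{eq:sudakov} conditionally to $T=h(U)$. The maximum of $h(u)^\top g$ over $U$ then has conditional mean at least $c\,3^{-d}\tau\sqrt k$ and conditional variance at most $4^d\tau^2$. By Chebyshev's inequality, with probability tending to one some $u\in U$ satisfies
\begin{equation}\label{eq:correlated}
h(u)^\top g\ge\beta\sqrt{k/m},
\end{equation}
where $\beta>0$ depends only on $d$.

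Finally, set $c_d=4^{-d-3}\beta$, $\rho=c_d\sqrt{k/m}$ and $y=tw$. For fixed parameters and $r>0$, we have $G(tru)/t\to rVh(u)$ as $t\to\infty$. When \eqref{eq:separated} and \eqref{eq:correlated} hold, it follows that
\[
\lim_{t\to\infty}\frac{f(3\rho tu)-f(2\rho tu)}{t^2}
=\rho\Big(\tfrac52\rho\,\|AVh(u)\|^2-h(u)^\top g\Big)<0.
\]
For each choice of dimensions we can therefore fix a deterministic $t\ge1$ such that $f(3\rho tu)<f(2\rho tu)$ for some $u\in U$, losing at most a further $1/k$ in probability. The function $r\mapsto f(ru)$ is continuous and piecewise quadratic, so it has a negative derivative at some $r>2\rho t\ge\rho(1+\|y\|)$. Take $x=ru$.
\end{proof}

\section{Discussion}

The landscape at initialization is described by the single estimate \eqref{eq:K}: on every piece, $f$ is given by nearly the same diagonal quadratic form. The biases and the target are two extra coordinates of this form. The estimate also shows that the Hessian of $f$ on each piece is within $18\eps$ of $2^{-d}I_k$, so for small $\eps$ the restriction of $f$ to each piece is strongly convex.

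When the number of measurements is the limiting dimension, Theorem~\ref{thm:main} gives radial descent outside a ball of radius of order $\sqrt{k\log(N_d)/m}\,(1+\|y\|)$. Proposition~\ref{prop:lower} matches this up to the logarithm. The logarithm enters only through the cell count in Lemma~\ref{lem:flip}, and we have not determined whether it is needed.

Lemma~\ref{lem:flip} requires only that the law of the parameters be invariant under flips, so it applies to other symmetric initializations. Training does not in general preserve this invariance. Our argument therefore does not address the second result of \citet{SFL}, on tracking the minimizer during training, which has its own short deterministic proof.

\end{document}
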